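# Continual Release of Private Synthetic Trajectories at Offline Rates, over Any Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A longitudinal study observes the same $n$ users at every time step. In the continual release problem, a differentially private mechanism must extend $n$ synthetic rows by one symbol per step and may never revise a symbol. Existing mechanisms preserve selected statistics, such as frequencies of short patterns, with error growing like $\sqrt T$ in the horizon $T$. We show that both restrictions can be removed when the users come from a statistically learnable population. (1) Every non-private estimator that sees complete trajectories has an $(\varepsilon,\delta)$-private continual counterpart. On every population, the counterpart's squared Hellinger error *on entire trajectories* is at most a constant times the original's average Kullback–Leibler error over sample sizes below $m\approx\varepsilon n/\ln(1/\delta)$, plus $O(1/m)$. The reduction does not depend on the alphabet or the horizon, which may be infinite. (2) For a finite model class $\mathcal C$, the error is a constant times the KL misspecification plus $O(\ln|\mathcal C|\ln(1/\delta)/(\varepsilon n))$. The last term is optimal up to the factor $\ln(1/\delta)$, even for offline mechanisms. (3) For time-homogeneous Markov and hidden Markov populations, the required number of users grows only logarithmically with time, up to lower-order factors. The results are information-theoretic, and the mechanism is not efficient.

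## 1 Introduction

Longitudinal data is collected in order to study whole life courses: how long a spell of poverty lasts, whether it recurs, and which early events predict late ones. A synthetic version of such data should support all of these analyses, including those that the curator did not anticipate. It should also remain useful for as long as the study runs.

Bun, Gaboardi, Neunhoeffer, and Zhang (2024) introduced the continual release of differentially private (DP) synthetic longitudinal data. The input has $n$ rows, one per user, and its $T$ columns arrive one at a time. After each arrival, the mechanism must publish the next column of a synthetic table. Bun et al. preserve cumulative counts, or the counts of patterns in a window of length $k$. A recent paper (Anonymous, 2027) preserves all patterns of length at most $k$ using exactly $n$ synthetic rows, with proportions error $\widetilde O(k^{2.5}\sqrt T/n)$ at constant privacy. Its authors point out that, in machine learning applications, one does not know in advance which statistics will matter.

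The pattern guarantees say nothing about dependence outside the window, and they become vacuous once $T$ exceeds $n^2$. For arbitrary data the second problem cannot be fixed, because even the $T$ column means require roughly $\sqrt T$ users (Bun et al., 2014).

Offline, there is a way around both problems. If the population is described by one of the models in a class $\mathcal C$, then about $\ln|\mathcal C|$ users suffice to privately learn the law of the entire trajectory, however long it is (Bun et al., 2019). That method inspects complete trajectories once. A continual mechanism has to consult the same users indefinitely, and must publish early columns before the model can be identified. This leads to our question:

*Can synthetic trajectories that are published one symbol at a time, privately and irrevocably, be as accurate as those generated offline?*

### 1.1 Our contributions

We show that they can, up to a factor $\ln(1/\delta)$ for finite classes, and we prove this through a general reduction. The users are drawn independently from an unknown distribution $P$ on trajectories. This assumption is used only for accuracy; privacy holds on every input. The mechanism publishes exactly $n$ rows, drawn independently from a distribution $\widehat P$ that it builds one step at a time. We write $d_H$ for the Hellinger distance, which bounds total variation distance from above.

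**Theorem 1** (Informal version of Theorem 5)**.** *Take any estimator, not necessarily private, that sees complete trajectories. Let $r_j(P)$ be its expected KL error on $j$ samples from $P$, and let $m=\lfloor\varepsilon n/\ln(2/\delta)\rfloor$. There is an $(\varepsilon,\delta)$-DP continual mechanism such that, for every $P$,*
$$\mathbb E\,d_H^2(P,\widehat P)\le \frac Cm\Big(1+\sum_{j=0}^{m-1}r_j(P)\Big).$$
*The constant $C$ is universal, and the horizon may be infinite.*

**Theorem 2** (Informal version of Corollary 1 and Theorem 6)**.** *For every finite class $\mathcal C$ of at least two trajectory distributions, there is an $(\varepsilon,\delta)$-DP continual mechanism such that, for every $P$,*
$$\mathbb E\,d_H^2(P,\widehat P)=O\Big(\min_{R\in\mathcal C}\mathrm{KL}(P\|R)+\frac{\ln|\mathcal C|\,\ln(1/\delta)}{\varepsilon n}\Big).$$
*For some classes, every offline DP mechanism has error $\Omega(\min\{1,\ln|\mathcal C|/(\varepsilon n)\})$ on some $P\in\mathcal C$.*

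These results differ from earlier continual mechanisms in three ways.

1. They cover every bounded statistic of the trajectory, including correlations at arbitrary lags. No workload is fixed in advance.
2. The horizon enters only through the complexity of the model. For a hidden Markov population, a fixed panel supports accurate releases for a number of steps exponential in $n$ (Corollary 2).
3. The model need not be exactly right. Misspecification, measured in KL divergence on whole trajectories, is multiplied by a constant that does not grow with $T$.

To our knowledge, no general density estimation guarantee was previously known in this model.

The results also have limitations. The earlier pattern mechanisms are practical, satisfy zCDP, and are accurate on every fixed dataset. Ours satisfies approximate DP, is inefficient, has large constants, and is obtained through a minimax argument.

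## 2 Technical Overview

Running an offline private selector at every step composes $T$ times. One can instead rerun it only when the current model fails. Even then, there may be $\ln|\mathcal C|$ reruns, and both the privacy loss and the errors frozen into past columns add up over them. Our mechanism avoids both accumulations.

**Publishing from a public posterior.** By minimax duality, it suffices to do well on average over an arbitrary prior on $P$. The mechanism runs randomized yes/no tests on the data and maintains the posterior law $\mu$ of the *dataset* given the outcomes. It generates each new column from the posterior law of a random user.

Later tests change the posterior, and with it our opinion about columns that have already been published. We show that the price of irrevocability is controlled by the sum of the squared sizes of these revisions (Lemma 5).

**When it is safe to publish.** We say that $\mu$ has *spread* at most $L$ if conditioning on an event of probability $p$ moves the law of a user's prefix by at most $(L/n)(1+\ln(1/p))$ in squared distance. In that case, *any* future observation revises the prefix by $O(L/n)$ per unit of entropy (Lemma 2). The mechanism publishes only when the spread is at most $L$, where $L=\Theta(n/m)$. The total revision is then $O(1/m)$ times the entropy of the transcript, regardless of the number of time steps.

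**Large spread yields a good test.** If the spread exceeds $L$, we take an event that attains it. Its extremality provides a statistic that is a sum over users, together with a threshold near which $\mu$ has little mass. A noisy comparison with this threshold has two properties (Lemma 3):

- A constant fraction of its entropy is information about a subsample of only $m$ users.
- Its privacy cost, *summed over all $n$ users*, is $O(1/L)$ times its entropy.

A user is charged only on positive outcomes, and is ignored after exhausting an individual budget.

**The transcript is short.** The same users are tested again and again, so the tests might chase sampling noise forever. The two properties above exclude this. Let $\mathcal S$ measure the total entropy of the tests. The transcript carries $\Omega(\mathcal S)$ information about $X_1,\dots,X_m$. At most $I(P;X_1,\dots,X_m)$ of it is explained by the population. The remainder is information about individuals, which the privacy cost bounds by $O(\mathcal S/L)$. For large $L$, we obtain $\mathcal S=O(I(P;X_1,\dots,X_m))$ (Lemma 4). Finally, this mutual information is at most the prior average of the cumulative KL error of any estimator.

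**Comparison with Prior Work.** Offline private hypothesis selection (Bun et al., 2019) reaches total variation error $\alpha$ with $O(\ln|\mathcal C|(\alpha^{-2}+(\alpha\varepsilon)^{-1}))$ users. For $P\in\mathcal C$ and constant $\varepsilon$, Theorem 2 matches this in the continual model up to $\ln(1/\delta)$. The offline result remains stronger in other respects: it satisfies pure DP, tolerates misspecification in total variation, and has a better total variation rate for small $\varepsilon$. Appendix A describes the origins of the techniques we use.

## 3 Applications

Throughout this section, $m=\lfloor\varepsilon n/\ln(2/\delta)\rfloor\ge1$, the alphabet has size $d\ge2$, and $C$ is the constant of Theorem 5.

**Corollary 1.** *Let $\mathcal C$ be a countable class with weights $\pi(R)>0$ summing to at most one. For any horizon $T\le\infty$, there is an $(\varepsilon,\delta)$-DP continual estimator such that, for every $P$,*
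$$\mathbb E\,d_H^2(P,\widehat P)\le C\inf_{R\in\mathcal C}\Big(\mathrm{KL}(P\|R)+\frac{1+\ln(1/\pi(R))}{m}\Big).$$

*Proof.* Apply Theorem 5 with a distribution $Q\ge\sum_R\pi(R)R^m$. Then $\mathrm{KL}(P^m\|Q)\le m\,\mathrm{KL}(P\|R)+\ln(1/\pi(R))$ for every $R$. □

This translates into the proportions error of earlier work. Let $X_i$ be the real rows and $\widehat X_i$ the synthetic rows. For any fixed family of $K$ statistics $g$ with values in $[0,1]$, Hoeffding's maximal inequality gives
$$\mathbb E\max_g\Big|\frac1n\sum_i g(\widehat X_i)-\frac1n\sum_i g(X_i)\Big|\le\sqrt{\mathbb E\,d_H^2(P,\widehat P)}+\sqrt{\frac{2\ln(2K)}n}.$$

Table 1 lists three model families. All of their transition tables are unknown.

| Population | Parameters $N_t$ up to time $t$ |
|---|---|
| Each symbol depends, through one fixed table, on the symbols at $k$ unknown lags. This includes order-$k$ Markov chains. | $2d^{k+1}$ |
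| Hidden Markov model with $r$ states, whose tables change at $j$ unknown times | $r+(j+1)r(r+d)$ |
| Each symbol depends, through its own table, on at most $k$ unknown earlier positions | $t\,d^{k+1}$ |

Table 1: Model families. In the first row, positions before time 1 are read as blank.

**Corollary 2.** *For each family in Table 1, a single $(\varepsilon,\delta)$-DP continual estimator, which runs forever, satisfies the following for every $P$ in the family and every $t$:*
$$\mathbb E\,d_H^2(P^{\le t},\widehat P^{\le t})=O\Big(\frac{N_t\ln(2tN_tn)\,\ln(2/\delta)}{\varepsilon n}\Big).$$

*Proof.* Fix $t$ and let $N=N_t$. There are at most $t^N$ relevant choices of lags, change times, or positions. For each choice, the probability of a length-$t$ prefix is a polynomial of degree at most $2t$ in the table entries, with nonnegative coefficients.

Let $B=2tNm$. Replace each probability vector $u$ in the tables by the normalization $u'$ of $(\lceil Bu_a\rceil)_a$. Then $u\le(1+N/B)u'$ entrywise, so the rounded model $R$ satisfies $P^{\le t}\le e^{1/m}R$. The rounded models form a class $\mathcal C_t$ of size at most $(t(B+1))^N$, and $\min_{R\in\mathcal C_t}\mathrm{KL}(P^{\le t}\|R)\le1/m$.

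Extend each member of $\mathcal C_t$ by a fixed symbol repeated forever, and give it weight $1/(t(t+1)|\mathcal C_t|)$. Apply Corollary 1 to the union of these classes. Up to time $t$, a continual estimator behaves identically on $P$ and on the same extension of $P^{\le t}$. The guarantee for the latter population proves the claim. □

## 4 Conclusion

Privacy, irrevocability, and an unlimited horizon together cost only a factor $O(\ln(1/\delta)/\varepsilon)$ in sample size, relative to the average KL error of any offline estimator. We leave open whether the same holds under pure DP or under misspecification in Hellinger distance, and which model classes admit efficient mechanisms.

## A Other Related Work

Afzali et al. (2026) show that every distribution class that is learnable in total variation is also privately learnable. Their setting is offline. He et al. (2024) study continual synthetic data when users, rather than columns, arrive over time. Without privacy, and with access to complete trajectories, Foster et al. (2024) and Rohatgi et al. (2025) study horizon-free Hellinger guarantees for autoregressive models.

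Kane et al. (2023) study robust mean estimation with columns arriving online. Their analysis also rests on showing that later updates cannot greatly change estimates that have already been published.

Several of our ingredients have precedents.

- Bounding estimation error by redundancy is classical (Yang & Barron, 1999).
- Charging Bayesian error to information gain is due to Russo & Van Roy (2016). Bubeck et al. (2015) combine it with minimax duality.
- Our spread is a form of resilience (Steinhardt et al., 2018), applied to a posterior on datasets. Restoring it by repeated splitting resembles the density-restoring partitions of Göös et al. (2017). The second bound in Lemma 2 follows the argument of Bobkov & Götze (1999).
- Charging individuals only on positive outcomes follows Gupta et al. (2010), Kaplan et al. (2021), and Cohen & Lyu (2023). Quadratic individual charges appear in Feldman & Zrnic (2021). We prove the combination that we need in Appendix E.
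- Bounding mutual information by leave-one-out divergences follows Feldman & Steinke (2018).

## B Preliminaries

Let $\Sigma$ be a finite alphabet and let $\mathcal X=\Sigma^T$. A dataset is $D=(X_1,\dots,X_n)\in\mathcal X^n$. A superscript $\le t$ restricts a row, a dataset, or a distribution to the first $t$ time steps. For a distribution $M$ on $\mathcal X$, we write $M(z)$ for the probability of a prefix $z$, and $M(f)$ for the expectation of a function $f$. We regard functions of prefixes as functions of rows. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$, and logarithms are natural.

**Definition 1** (Continual estimator)**.** *At step $t$, having seen only $D^{\le t}$, a continual estimator publishes a next-symbol distribution $\widehat P(\cdot\mid z)$ for every $z\in\Sigma^{t-1}$. These define a distribution $\widehat P$ on $\mathcal X$. The estimator is $(\varepsilon,\delta)$-DP if, for all $D,D'$ differing in one row and all events $E$ concerning its entire output,*
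$$\Pr_D[E]\le e^\varepsilon\Pr_{D'}[E]+\delta.$$

A continual estimator yields synthetic data by post-processing. We keep $n$ rows and, at each step, independently append to each row $z$ a symbol drawn from $\widehat P(\cdot\mid z)$.

For distributions $M,M'$ and a set $A\subseteq\Sigma^t$, let
$$d_H^2(M',M)=\sum_x\big(\sqrt{M'(x)}-\sqrt{M(x)}\big)^2,\qquad \Delta_A(M',M)=\sum_{z\in A}\frac{(M'(z)-M(z))^2}{M'(z)+M(z)}.$$
We write $\Delta$ when $A=\mathcal X$. We use that $d_H$ is a metric, that $d_H^2\le\min\{\Delta,\mathrm{KL}\}$, that $\Delta_A\le2$, and that $\Delta_A$ is convex. For $T=\infty$, $d_H$ is the increasing limit of the distances between the prefix distributions.

We write $H$ for entropy and $I(\cdot\,;\cdot)$ for mutual information. We use three standard facts.

1. (Donsker–Varadhan.) $\mathrm{KL}(\nu\|\mu)\ge\mathbb E_\nu U-\ln\mathbb E_\mu e^U$ for every function $U$.
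2. $I(X;Y)\le\mathbb E\,\mathrm{KL}(\mathrm{law}(Y\mid X)\,\|\,Q)$ for every distribution $Q$.
3. If $X_1,\dots,X_n$ are independent, then $\sum_iI(X_i;Y)\le I(X_1,\dots,X_n;Y)\le\sum_iI(X_i;Y\mid X_{-i})$.

Finally, let $w,w'\in(0,1/2]$, and suppose that $g=\ln(w/w')$ satisfies $|g|\le1$. Bounding KL by $\chi^2$ gives
$$\mathrm{KL}(\mathrm{Ber}(w)\|\mathrm{Ber}(w'))\le\frac{2(w-w')^2}{w'}=4w(\cosh g-1)\le3wg^2.\tag{1}$$

## C The Mechanism

In Appendices C–E, $T$ is finite and $m\ge1$ is an integer with $n\ge m\ln(2/\delta)/\varepsilon$. In particular, $n\ge m$. We fix a prior $\Pi$ supported on finitely many distributions, each with full support on $\mathcal X$. Appendix F removes the prior. Set
$$\gamma=10^{-3},\qquad L=10^{12}\,\frac nm,\qquad\lambda=\frac3{\gamma L},\qquad\sigma(u)=\tfrac12\min\{1,e^u\}.$$

For a distribution $\nu$ on datasets, let $\bar\nu$ be the law of a uniformly chosen row of $D\sim\nu$.

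**Definition 2** (Spread)**.** *Let $\mu$ have full support on $\mathcal X^n$, and let $A\subseteq\Sigma^t$. A* piece *of $\mu$ is a pair $(p,\nu)$, where $0<p\le1$ and $\nu$ is a distribution with $p\nu\le\mu$. The* spread *of $\mu$ on $A$ is*
$$\Lambda(\mu,A)=\max_{(p,\nu)}\frac{n\,\Delta_A(\bar\nu,\bar\mu)}{1+\ln(1/p)}.$$

The maximum exists because the ratio is continuous and tends to zero uniformly as $p\to0$.

For $\phi:\Sigma^t\to[-1,1]$ vanishing outside $A$, define
$$S_\phi(D)=\sum_{i=1}^n(2\phi-\phi^2)(X_i)-n\,\bar\mu(2\phi+\phi^2).$$
Maximizing a quadratic separately for each $z$ shows that, for every $\nu$,
$$\mathbb E_\nu S_\phi=n\sum_{z\in A}\Big[2\phi(z)(\bar\nu-\bar\mu)(z)-\phi(z)^2(\bar\nu+\bar\mu)(z)\Big]\le n\,\Delta_A(\bar\nu,\bar\mu).\tag{2}$$
Equality holds for $\phi=\mathbf 1_A\,(\bar\nu-\bar\mu)/(\bar\nu+\bar\mu)$, which we call the *witness* of $\nu$.

---

**Algorithm 1: Continual release by posterior splitting**

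**Input:** the columns of $D$, one per time step.
**Output:** the next-symbol distributions of $\widehat P$, one step at a time.
**Parameters:** $n$, $m$, and the prior $\Pi$.

Initialize $\mu\leftarrow\mathbb E_{P\sim\Pi}P^n$, and set the charge $c(x)\leftarrow0$ for all $x\in\mathcal X$. For $t=1,\dots,T$:

1. Set $A\leftarrow\{z\in\Sigma^t:c(z)\le\lambda^2\}$ and $\Lambda\leftarrow\Lambda(\mu,A)$. If $\Lambda\le L$, go to line 6.
2. By a fixed rule, choose a piece $(p,\nu)$ attaining $\Lambda$. Let $\phi$ be its witness, and let $\ell=\ln(1/p)$.
3. Define the functions $V=S_\phi/\Lambda$, $\;w=\sigma((V-\ell)/\gamma)$, and $f=(2\phi-\phi^2)/(\gamma\Lambda)$.
4. **Test:** draw $Y\sim\mathrm{Ber}(w(D))$.
5. If $Y=1$, replace $\mu$ by the normalization of $w\mu$ and set $c\leftarrow c+f^2$. Otherwise, replace $\mu$ by the normalization of $(1-w)\mu$. Return to line 1.
6. Publish $\widehat P(a\mid z)=\bar\mu(za)/\bar\mu(z)$ for all $z\in\Sigma^{t-1}$ and $a\in\Sigma$.

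---

We record some immediate properties. During step $t$, the functions $c$ and $w$ depend only on the first $t$ columns, so the algorithm is continual. Only line 4 reads the data. Everything else, including the time at which each test takes place, is determined by the earlier outcomes.

Each $w$ is symmetric in the rows and takes values in $(0,1/2]$. Hence $\mu$ remains exchangeable and keeps full support. If $P\sim\Pi$ and $D\sim P^n$, then $\mu$ is the conditional law of $D$ given the outcomes so far, and $\bar\mu$ is that of $X_1$.

Each test has the form
$$w(D)=\sigma\Big(\sum_if(X_i)-b\Big),\qquad|f|\le\lambda,\tag{3}$$
where $f$ and $b$ are determined by earlier outcomes, and $\ln\sigma$ is 1-Lipschitz. We call $x$ *retired* once $c(x)>\lambda^2$. All later functions $f$ vanish at a retired $x$. Therefore
$$c(x)\le2\lambda^2\quad\text{at all times, for every }x.\tag{4}$$

## D Accuracy Analysis

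In this section, $P\sim\Pi$ and $D\sim P^n$. Let $G=(X_1,\dots,X_m)$ and $\mathcal I=I(P;G)$. We prove the following theorem.

**Theorem 3.** *Algorithm 1 terminates almost surely on every dataset. For a universal constant $C_1$, it satisfies $\mathbb E\,d_H^2(P,\widehat P)\le C_1(1+\mathcal I)/m$.*

We begin with two consequences of bounded spread.

**Lemma 1.** *Let $\Lambda>0$ satisfy $\Lambda\ge\Lambda(\mu,A)$. Let $\phi:\Sigma^t\to[-1,1]$ vanish outside $A$, and put $V=S_\phi/\Lambda$. Under $\mu$:*

*(a) if $0\le w\le1$ and $q=\mathbb Ew>0$, then $\mathbb E[wV]\le q(1+\ln(1/q))$;*

*(b) $\Pr[V\ge u]\le e^{1-u}$ for all real $u$;*

*(c) $\mathbb Ee^{\theta V}\le1/(1-\theta)$ for $0<\theta<1$.*

*Proof.* For (a), apply (2) and Definition 2 to the piece $(q,w\mu/q)$. Taking $w=\mathbf 1\{V\ge u\}$ gives (b). For $u\ge0$, the same choice gives
$$\mathbb E(V-u)_+\le\max_q\,q(1+\ln(1/q)-u)=e^{-u}.$$
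Taylor's formula implies $e^{\theta v}\le1+\theta v_++\theta^2\int_0^\infty e^{\theta u}(v-u)_+\,du$ for all real $v$. Thus $\mathbb Ee^{\theta V}\le1+\theta+\theta^2/(1-\theta)=1/(1-\theta)$. □

We also need to compare a piece with its complement. Suppose that $\mu=p\nu+p'\nu'$, with $p,p'>0$ and $p+p'=1$. Then $p(\bar\nu-\bar\mu)=-p'(\bar\nu'-\bar\mu)$. Moreover, $p'(\bar\nu'+\bar\mu)\le(1+p')\bar\mu\le(1+p')(\bar\nu+\bar\mu)$. Comparing the sums term by term gives
$$\Delta_A(\bar\nu,\bar\mu)\le\frac{p'(1+p')}{p^2}\,\Delta_A(\bar\nu',\bar\mu).\tag{5}$$

**Lemma 2.** *Suppose that $\Lambda(\mu,A)\le L$. Let $W$ be any countably valued random variable, jointly distributed with $D\sim\mu$, and let $\mu_W$ be the law of $D$ given $W$. Then*
$$\mathbb E\,\Delta_A(\bar\mu_W,\bar\mu)\le\frac Ln\min\{10H(W),\;2+2I(W;D)\}.$$

*Proof.* Let $p_y=\Pr[W=y]$, so that $(p_y,\mu_y)$ is a piece. If $p_y\le1/2$, then $n\Delta_A(\bar\mu_y,\bar\mu)\le2.5L\ln(1/p_y)$. These values of $W$ contribute at most $2.5LH(W)/n$ to the expectation. At most one value has $p_y>1/2$. By (5) and convexity, it contributes at most three times as much as all the others together. This proves the first bound.

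For the second, let $\phi$ be the witness of $\mu_y$. Donsker–Varadhan and Lemma 1(c), with $\theta=1/2$, give
$$n\Delta_A(\bar\mu_y,\bar\mu)=\mathbb E_{\mu_y}S_\phi\le2L\big(\mathrm{KL}(\mu_y\|\mu)+\ln2\big).$$
Now average over $y$. □

The next lemma relates the entropy, the privacy cost, and the informativeness of a test to a single quantity.

**Lemma 3.** *Consider one test of Algorithm 1, conditioned on all earlier outcomes. Let $q=\Pr[Y=1]$, and define the* size *of the test as $s=q(1+\ell)$. Then $0.45p\le q\le0.55p$, and*
$$H(Y)\le2s,\qquad\mathbb E\Big[Y\sum_{i=1}^nf(X_i)^2\Big]\le\frac{45\,s}{\gamma^2L},\qquad I(Y;G)\ge\frac s{400}.$$

*Proof.* We first show that $\ell>0.2$. Since $\Lambda>0$, we have $p<1$. Suppose that $p\ge0.8$, and let $p'=1-p$. The function $y(1+\ln(1/y))$ is increasing on $(0,1]$, so (5) gives
$$\Lambda\le n\Delta_A(\bar\nu,\bar\mu)\le\frac{p'(1+p')(1+\ln(1/p'))}{p^2}\,\Lambda\le\frac{0.24\,(1+\ln5)}{0.64}\,\Lambda<\Lambda.$$
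This is a contradiction. Hence $p<0.8$ and $\ell>0.2$.

*The probability of a positive outcome.* By the choice of the piece and its witness, $\mathbb E_\nu V=1+\ell$. Since $p\nu\le\mu$, it follows that $\mathbb E_\mu(V-\ell)_+\ge p$.

Let $w_0=2w$, which equals one when $V\ge\ell$. Let $\xi$ be an independent exponential variable with mean one. When $y=(\ell-V)/\gamma$ is positive,
$$w_0\cdot(\ell-V)=\gamma ye^{-y}\le\gamma e^{-y/2}=\gamma\Pr[V\ge\ell-2\gamma\xi\mid D].$$
Lemma 1(b) therefore gives
$$\mathbb E_\mu[w_0\cdot(\ell-V)_+]\le\gamma\,\mathbb Ee^{1-\ell+2\gamma\xi}=\frac{e\gamma p}{1-2\gamma}\le0.003p.$$
Put $r=\mathbb E_\mu w_0/p=2q/p$. Combining these bounds with Lemma 1(a),
$$0.997\,p\le\mathbb E_\mu[w_0\cdot(V-\ell)]\le p\,r(1-\ln r).\tag{6}$$
The concave function $r(1-\ln r)$ is maximized at $r=1$, and is below $0.996$ at both $0.9$ and $1.1$. Thus $0.9\le r\le1.1$, which proves the bounds on $q$. They imply $1+\ln(1/q)\le2(1+\ell)$, and so $H(Y)\le q(1+\ln(1/q))\le2s$.

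Let $\mu'=w\mu/q$ be the posterior after $Y=1$. Dividing (6) by $rp$ gives
$$\mathbb E_{\mu'}V\ge\ell+0.9.\tag{7}$$

*The charge.* By the definition of the witness, $n\bar\mu(\phi^2)\le n\Delta_A(\bar\nu,\bar\mu)=\Lambda(1+\ell)$. Positive numbers $u,v$ satisfy $u\le3v+(u-v)^2/(u+v)$. Since $\phi^2\le\mathbf 1_A$ and $(q,\mu')$ is a piece,
$$n\bar\mu'(\phi^2)\le3n\bar\mu(\phi^2)+n\Delta_A(\bar\mu',\bar\mu)\le5\Lambda(1+\ell).$$
Write $\psi=2\phi-\phi^2$, so that $|\psi|\le3|\phi|$. Then
$$n\bar\mu'(\psi^2)\le45\Lambda(1+\ell).\tag{8}$$
The expected charge equals $qn\bar\mu'(\psi^2)/(\gamma\Lambda)^2$. As $\Lambda>L$, it is at most $45s/(\gamma^2L)$.

*The information.* Let $\theta=1/20$ and $a=\theta n/(\Lambda m)\le10^{-12}$. Define a function of $G$ by
$$U=\sum_{i=1}^m\ln\big(1+a\psi(X_i)\big)-\frac{\theta n}\Lambda\,\bar\mu(2\phi+\phi^2).$$
By Maclaurin's inequality, the average of $\prod_{i\in J}(1+a\psi(X_i))$ over all $m$-element sets $J\subseteq[n]$ is at most
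$$\Big(1+\frac an\sum_{i=1}^n\psi(X_i)\Big)^m\le\exp\Big(\frac\theta\Lambda\sum_{i=1}^n\psi(X_i)\Big).$$
Exchangeability of $\mu$ and Lemma 1(c) now give $\ln\mathbb E_\mu e^U\le\ln\mathbb E_\mu e^{\theta V}\le-\ln(1-\theta)\le1.026\,\theta$.

On the other hand, $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. By exchangeability of $\mu'$, together with (7) and (8),
$$\mathbb E_{\mu'}U\ge\theta\,\mathbb E_{\mu'}V-ma^2\bar\mu'(\psi^2)\ge\theta(\ell+0.9)-45a\theta(1+\ell).$$
Since $45a\le0.01$ and $\ell>0.2$, Donsker–Varadhan shows that the KL divergence of the law of $G$ under $\mu'$ from its law under $\mu$ is at least
$$\theta(0.99\,\ell-0.136)\ge0.05\,\theta(1+\ell)=\frac{1+\ell}{400}.$$
The mutual information $I(Y;G)$ is at least $q$ times this divergence. □

We now sum over the tests of all time steps. Let $Y_j$, $f_j$, and $s_j$ belong to the $j$-th test. Set them to zero if there are fewer than $j$ tests. Let $\mathcal S=\mathbb E\sum_js_j$, and let $\mathcal F_t$ be the string of outcomes up to the end of step $t$.

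**Lemma 4.** *We have $\mathcal S\le800\,\mathcal I$, and Algorithm 1 terminates almost surely on every dataset. Moreover,*
$$H(\mathcal F_T)\le2\mathcal S,\qquad I(D;\mathcal F_T\mid P)\le\mathcal I,\qquad\Pr[X_1\text{ is ever retired}]\le\frac{5L\mathcal S}n.$$

*Proof.* Fix $J$. Let $\mathbf Y=(Y_1,\dots,Y_J)$ and $\mathcal S_J=\mathbb E\sum_{j\le J}s_j$. This quantity is finite, because each size is at most one. By Lemma 3 and the chain rule,
$$\frac{\mathcal S_J}{400}\le I(\mathbf Y;G)\le I(P;G)+I(\mathbf Y;G\mid P)\le\mathcal I+I(\mathbf Y;D\mid P).\tag{9}$$

The rows are independent given $P$. By Fact 3, the last term is at most $\sum_iI(\mathbf Y;X_i\mid X_{-i},P)$. To bound the $i$-th summand, apply Fact 2 conditionally on $(X_{-i},P)$. As the reference distribution, take the law of $\mathbf Y$ when the term $f(X_i)$ is omitted from every test (3). The chain rule for KL divergence and (1) bound the summand by $3\,\mathbb E\sum_{j\le J}Y_jf_j(X_i)^2$. Summing over $i$ and using Lemma 3,
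$$I(\mathbf Y;D\mid P)\le\frac{135\,\mathcal S_J}{\gamma^2L}\le\frac{\mathcal S_J}{800}.\tag{10}$$
Substituting this into (9) gives $\mathcal S_J\le800\,\mathcal I$. Letting $J\to\infty$ proves the first claim.

Every test has $1+\ell\le2n/L$, and hence size at least $0.45e^{-2n/L}$. The expected number of tests is therefore finite. Each dataset has positive probability under the prior, so the algorithm terminates almost surely on each dataset.

The entropy bound follows from Lemma 3 and the chain rule. The information bound follows from (10) as $J\to\infty$. Finally, by symmetry, the final charge satisfies $\mathbb E\,c(X_1)\le45\mathcal S/(\gamma^2Ln)$. Markov's inequality at the level $\lambda^2=9/(\gamma L)^2$ gives the last bound. □

It remains to account for irrevocability. For the analysis only, let $G'$ be a fresh sample of $m$ rows from $P$, and put $\mathcal F_{T+1}=(\mathcal F_T,G')$. For $1\le t\le T+1$, let $M_t$ be the law of $X_1$ given $\mathcal F_t$. For $t\le T$, let $A_t$ be the set $A$ at the end of step $t$. Note that step $t$ publishes the next-symbol distributions of $M_t$.

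**Lemma 5.** *We have*
$$\mathbb E\,\Delta(M_{T+1},\widehat P)\le4\sum_{t=1}^T\mathbb E\,\Delta_{A_t}(M_{t+1},M_t)+4\Pr[X_1\text{ is ever retired}].$$

*Proof.* Given all the other variables, draw a synthetic row $\widehat X\sim\widehat P$. Define $Z_1=1$ and
$$Z_{t+1}=\frac{M_{t+1}(\widehat X^{\le t})}{\widehat P(\widehat X^{\le t})}\qquad(1\le t\le T).$$
The distributions $M_t$ and $\widehat P$ use the same next-symbol distributions at step $t$. Hence we also have $Z_t=M_t(\widehat X^{\le t})/\widehat P(\widehat X^{\le t})$ for $t\le T$.

The distribution $\widehat P^{\le t}$ is determined by $\mathcal F_t$, so $\widehat X^{\le t}$ and $\mathcal F_{t+1}$ are independent given $\mathcal F_t$. Also, $\mathbb E[M_{t+1}\mid\mathcal F_t]=M_t$. Thus $(Z_t)$ is a positive martingale with respect to $(\mathcal F_t,\widehat X^{\le\min(t,T)})$.

Let
$$F(u)=\frac{(u-1)^2}{u+1}=u-3+\frac4{u+1}.$$
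Then $F(Z_1)=0$ and $\mathbb EF(Z_{T+1})=\mathbb E\,\Delta(M_{T+1},\widehat P)$. The derivative $F'$ is bounded, and for $u,v>0$,
$$F(v)-F(u)-F'(u)(v-u)=\frac{4(v-u)^2}{(u+1)^2(v+1)}\le\frac{4(v-u)^2}{u+v}.$$

Let $\tau$ be the first $t\le T$ with $\widehat X^{\le t}\notin A_t$, or $T+1$ if there is none. Retirement is permanent, so $\tau>t$ exactly when $\widehat X^{\le t}\in A_t$. The linear terms have expectation zero, and therefore
$$\mathbb EF(Z_\tau)\le4\sum_{t=1}^T\mathbb E\Big[\mathbf 1\{\tau>t\}\frac{(Z_{t+1}-Z_t)^2}{Z_{t+1}+Z_t}\Big]=4\sum_{t=1}^T\mathbb E\,\Delta_{A_t}(M_{t+1},M_t).$$

For the time after $\tau$, we use $\mathbb EZ_{T+1}=\mathbb EZ_\tau$ and $\frac4{v+1}-\frac4{u+1}\le4u$. These give
$$\mathbb EF(Z_{T+1})-\mathbb EF(Z_\tau)\le4\sum_{t=1}^T\mathbb E[Z_t\mathbf 1\{\tau=t\}].$$
Let $B_t\subseteq\Sigma^t$ be the set of prefixes that become retired during step $t$. This set is determined by $\mathcal F_t$. The $t$-th expectation on the right is thus $\mathbb E\,M_t(B_t)=\Pr[X_1^{\le t}\in B_t]$. These probabilities sum to the probability that $X_1$ is ever retired. □

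*Proof of Theorem 3.* Termination was proved in Lemma 4. At the end of step $t$, the posterior has spread at most $L$ on $A_t$. Apply Lemma 2 conditionally on $\mathcal F_t$, with $W=\mathcal F_{t+1}$. We use its first bound for $t<T$ and its second bound for $t=T$. This gives
$$\sum_{t=1}^T\mathbb E\,\Delta_{A_t}(M_{t+1},M_t)\le\frac Ln\Big(10H(\mathcal F_T)+2+2I(G';D\mid\mathcal F_T)\Big).$$
By data processing, $I(G';D\mid\mathcal F_T)\le I(G';D,\mathcal F_T)\le I(G';P)=\mathcal I$. Since $L/n=O(1/m)$, Lemmas 4 and 5 imply
$$\mathbb E\,d_H^2(M_{T+1},\widehat P)=O\big((1+\mathcal I)/m\big).$$

To compare $M_{T+1}$ with $P$, let $N$ be the law of $X_1$ given $(P,\mathcal F_T)$. This is also its law given $(P,\mathcal F_{T+1})$. By Fact 3, symmetry, and Lemma 4,
$$\mathbb E\,\mathrm{KL}(N\|P)=I(X_1;\mathcal F_T\mid P)\le\mathcal I/n.$$
Furthermore,
$$\mathbb E\,\mathrm{KL}(N\|M_{T+1})=I(X_1;P\mid\mathcal F_T,G')\le I(X_1;P\mid G')+I(X_1;\mathcal F_T\mid P)\le\frac{\mathcal I}m+\frac{\mathcal I}n.$$
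In the last step, we used that the information about $P$ supplied by each additional sample is nonincreasing, and that the first $m$ increments sum to $\mathcal I$. The triangle inequality for $d_H$ along $P,N,M_{T+1},\widehat P$ completes the proof. □

## E Privacy Analysis

**Theorem 4.** *Algorithm 1 is $(\varepsilon,\delta)$-DP.*

*Proof.* The output is a function of the outcome string, which is almost surely finite on every input. Fix datasets $D,D'$ that differ in one row, equal to $x$ in $D$ and to $x'$ in $D'$. All expectations below refer to the run on $D$. Put
$$\beta=\frac1{32\lambda}=\frac{\gamma L}{96}\ge\frac{\ln(2/\delta)}\varepsilon\ge1.$$

Condition on the outcomes before the $j$-th test, and suppose that this test takes place. Let $w$ and $w'$ be its probabilities of a positive outcome on $D$ and on $D'$. Let $g_j=\ln(w/w')$ and $u=\beta g_j$. By (3), $|g_j|\le|f_j(x)-f_j(x')|\le2\lambda$, so $|u|\le1/16$.

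The privacy loss $\mathcal L_j$ of the test equals $g_j$ if $Y_j=1$. Otherwise it equals $\ln\frac{1-w}{1-w'}$, whose absolute value is at most $2|w-w'|\le3w|g_j|$. Thus $\mathbb E\mathcal L_j^2\le5.5\,wg_j^2$. By (1), we also have $\mathbb E\mathcal L_j\le3wg_j^2$.

Set $\zeta_j=\beta\mathcal L_j-16Y_ju^2$. Then $|\zeta_j|\le1$, and
$$\mathbb E\zeta_j\le-13\,wu^2,\qquad\mathbb E\zeta_j^2\le11\,wu^2+512\,wu^4\le13\,wu^2.$$
Since $e^y\le1+y+y^2$ for $y\le1$, we obtain $\mathbb Ee^{\zeta_j}\le1$ conditionally on the past. Put $\zeta_j=0$ when there is no $j$-th test. Fatou's lemma then gives $\mathbb E\exp(\sum_j\zeta_j)\le1$.

By (4), every outcome string satisfies
$$\sum_jY_jg_j^2\le2\big(c(x)+c(x')\big)\le8\lambda^2.$$
Hence the total privacy loss $\mathcal L=\sum_j\mathcal L_j$ satisfies $\beta\mathcal L\le\sum_j\zeta_j+1/8$. It follows that $\mathbb Ee^{\beta\mathcal L}\le2$, and so $\Pr[\mathcal L>\varepsilon]\le2e^{-\beta\varepsilon}\le\delta$. This holds for every ordered pair of neighbors, which proves the theorem. □

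## F Removing the Prior and the Horizon

**Theorem 5.** *There is a universal constant $C$ with the following property. Let $\Sigma$ be finite, let $T\le\infty$, and let $n,m\ge1$ satisfy $n\ge m\ln(2/\delta)/\varepsilon$. For every distribution $Q$ on $\mathcal X^m$, there is an $(\varepsilon,\delta)$-DP continual estimator such that, for every distribution $P$ on $\mathcal X$ and $D\sim P^n$,*
$$\mathbb E\,d_H^2(P,\widehat P)\le C\,\frac{1+\mathrm{KL}(P^m\|Q)}m.$$

To obtain Theorem 1, let $Q$ draw row $j+1$ from the given estimator applied to the first $j$ rows. The chain rule gives $\mathrm{KL}(P^m\|Q)=\sum_{j<m}r_j(P)$.

*Proof.* Let $\mathcal K$ be the space of distributions on $\mathcal X$. It is compact and metrizable in the weak topology. Call a family $(\mathcal M_D)_{D\in\mathcal X^n}$ of laws for $\widehat P\in\mathcal K$ *admissible* if it has two properties.

1. For every finite $t\le T$, the law of $\widehat P^{\le t}$ under $\mathcal M_D$ depends only on $D^{\le t}$.
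2. For all neighbors $D,D'$ and all continuous $g:\mathcal K\to[0,1]$, we have $\int g\,d\mathcal M_D\le e^\varepsilon\int g\,d\mathcal M_{D'}+\delta$.

By regularity of Borel measures, the second property is equivalent to the same inequality for all Borel events. Every DP continual estimator therefore defines an admissible family.

Conversely, every admissible family can be implemented continually. At step $t$, draw $\widehat P^{\le t}$ from its conditional law given its marginal $\widehat P^{\le t-1}$. By the first property, this requires only $D^{\le t}$. Publish the resulting next-symbol distributions, using the uniform distribution after prefixes of probability zero. The entire output is a function of $\widehat P\sim\mathcal M_D$, so it is private.

The admissible families form a convex set. This set is closed in the product of the weak topologies, and hence compact.

*Finite horizon.* Let $Q'$ be the average of $Q$ and the uniform distribution. Then $\mathrm{KL}(P^m\|Q')$ is continuous in $P$, and it is at most $\mathrm{KL}(P^m\|Q)+\ln2$. Define
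$$\mathrm{Ex}(\mathcal M,P)=\mathbb E_{D\sim P^n}\,\mathbb E_{\widehat P\sim\mathcal M_D}\,d_H^2(P,\widehat P)-C_1\frac{1+\mathrm{KL}(P^m\|Q')}m.$$
This function is affine and continuous in $\mathcal M$, and continuous in $P$.

Fix finitely many full-support populations $P_1,\dots,P_K$. For every prior $\Pi$ on them, Fact 2 gives $\mathcal I\le\mathbb E_\Pi\mathrm{KL}(P^m\|Q')$. Theorems 3 and 4 therefore provide an admissible $\mathcal M$ with $\mathbb E_\Pi\mathrm{Ex}(\mathcal M,P)\le0$. By the separating hyperplane theorem, the compact convex set of vectors $(\mathrm{Ex}(\mathcal M,P_a))_{a\le K}$ meets the nonpositive orthant.

Thus the closed sets $\{\mathcal M:\mathrm{Ex}(\mathcal M,P)\le0\}$, indexed by full-support $P$, have the finite intersection property. By compactness, they have a common member. Continuity in $P$ extends its guarantee to every population. This proves the theorem for finite $T$, with $C=2C_1$.

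*Infinite horizon.* Let $\mathcal A_t$ be the set of admissible families that satisfy
$$\mathbb E\,d_H^2(P^{\le t},\widehat P^{\le t})\le C\,\frac{1+\mathrm{KL}(P^m\|Q)}m\qquad\text{for all }P.$$
These sets are closed, and they decrease with $t$. To see that $\mathcal A_t$ is nonempty, run the horizon-$t$ estimator for $Q^{\le t}$, and then publish uniform distributions forever. This estimator belongs to $\mathcal A_t$, because restriction to prefixes cannot increase KL divergence. By compactness, some family lies in every $\mathcal A_t$. Monotone convergence completes the proof. □

## G A Lower Bound

The following standard Assouad argument (see Acharya et al., 2021) shows that the statistical term in Theorem 2 cannot be improved by more than a factor $O(\ln(1/\delta))$.

**Theorem 6.** *Let $\delta\le\varepsilon$, let $b\ge1$ be an integer, and suppose that $|\mathcal X|\ge2b+1$. There is a class $\mathcal C$ of size $2^b$ such that every $(\varepsilon,\delta)$-DP estimator, even one that sees all columns in advance, satisfies*
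$$\max_{P\in\mathcal C}\mathbb E\,d_H^2(P,\widehat P)\ge\frac18\min\Big\{1,\frac b{4\varepsilon n}\Big\}.$$

*Proof.* Let $\eta=\min\{1,b/(4\varepsilon n)\}$. Choose distinct trajectories $x_0$ and $x_{j,a}$, for $j\in[b]$ and $a\in\{0,1\}$. For $v\in\{0,1\}^b$, let $P_v$ put mass $1-\eta$ on $x_0$ and mass $\eta/b$ on each $x_{j,v_j}$.

The output laws on neighboring datasets are within total variation distance $1-e^{-\varepsilon}+\delta\le2\varepsilon$. If $v$ and $v'$ differ in one coordinate, then $P_v^n$ and $P_{v'}^n$ can be coupled at expected Hamming distance $n\eta/b$. The corresponding output laws are therefore within total variation distance $2\varepsilon n\eta/b\le1/2$.

Draw $v$ uniformly, and guess $v_j$ as an $a$ that maximizes $\widehat P(x_{j,a})$. Each guess is wrong with probability at least $1/4$. When the $j$-th guess is wrong, put $y=\widehat P(x_{j,v_j})^{1/2}$. The two trajectories $x_{j,0}$ and $x_{j,1}$ then contribute at least
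$$\big(\sqrt{\eta/b}-y\big)^2+y^2\ge\frac\eta{2b}$$
to $d_H^2(P_v,\widehat P)$. Summing over $j$ gives an expected error of at least $\eta/8$. □
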